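\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\set}[1]{\mathcal{#1}}

\begin{document}
\title{Universal Quantum Outlier Hypothesis Testing:\\
From the Fidelity to the Chernoff Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum outlier hypothesis testing, each of $M$ sources emits $n$ copies of a finite-dimensional state. A known number $T<M/2$ of them emit an outlier state $\mu$, the others emit a typical state $\pi$, and a joint measurement that depends on neither state must find the outliers. For classical sources, the loss in error exponent caused by this ignorance vanishes as $M\to\infty$. We show that for quantum sources a loss remains, and that it is governed by the number of outliers. If $T$ is fixed and $M\to\infty$ subexponentially in $n$, then one test achieves, for all pairs of states, the exponent
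\[
E_T(\pi,\mu)=-\log\max_{g:\,gg^*=\mu}|\Tr\sqrt\pi g|^2\,|\Tr g^2|^{T-1}.
\]
This is the fidelity exponent for $T=1$. It tends to the known-state exponent $-2\log\Tr\sqrt\pi\sqrt\mu$ as $T\to\infty$, but stays strictly below it unless the states commute. On invertible states it cannot be improved: a test that exceeds it at one pair falls below it at another. If $\pi$ is invertible and the sources are qubits, or $\mu$ is pure, or $T=1$, it is the largest achievable basis-independent exponent. For subexponential $M$, the known-state exponent is universally achievable if, and only if, $T\to\infty$ and eventually $M\ge 2T+2$.
\end{abstract}

\section{Introduction}
Li, Nitinawarat, and Veeravalli \cite{LNV} asked how reliably one can locate $T$ outliers among $M$ i.i.d.\ sequences of length $n$ when the typical distribution $\pi$ and the outlier distribution $\mu$ are unknown. With known distributions, the best error exponent is twice the Bhattacharyya distance, $2B(\pi,\mu)$. They showed that knowledge of $\pi$ suffices to reach it, and that a universal test approaches it as $M\to\infty$. Geiger, Koch, Mihaljevi\'c, and Toller \cite{GKMT} let both $M$ and $T$ grow with $n$. They obtained the exponent $2B$ for $T=o(M)$ and superlinear, subexponential $M$, and a weaker ``typical'' exponent $2B$ when $T$ is proportional to $M$. In both works, many sequences make universality free because they reveal $\pi$. The outlier distribution need not be learned, and additional outliers only contaminate the estimate of $\pi$.

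We study the same problem when $\pi$ and $\mu$ are density matrices and the test is a joint measurement of all $nM$ systems. Let
\begin{equation}
B(\pi,\mu)\triangleq-\log\Tr\sqrt\pi\sqrt\mu,\qquad
F(\pi,\mu)\triangleq\|\sqrt\pi\sqrt\mu\|_1^2 .
\end{equation}
Any test must distinguish $(\mu\otimes\pi)^{\otimes n}$ from $(\pi\otimes\mu)^{\otimes n}$, so the quantum Chernoff converse \cite{NS} limits its exponent to $2B(\pi,\mu)$. For known states this value is attained, by \cite{KeLi} for fixed $M$ and by the pairwise bounds of \cite{CL,LL} for subexponential $M$.

Less is known when the states are unknown. Llorens \emph{et al.} \cite{LSM} found the optimal universal outlier test for pure states with one copy per source. In binary testing, symmetry constraints \cite{HMH} and composite hypotheses \cite{MSW} can reduce error exponents, and a reference frame can offset a symmetry constraint in the strong converse regime \cite{BV}. Ferrezuelo-Oteo \emph{et al.} \cite{FVK}, building on work of Hayashi and Fang, tested a known state against an unknown one. They showed that the best unitarily invariant Stein exponent is the reverse sandwiched relative entropy. Hayashi and Cheng \cite{HC} determined the covariant Hoeffding exponent for qubits and bounded it in higher dimensions. Our case $T=1$ is close to these last two works, since $-\log F$ is the reverse sandwiched R\'enyi divergence of order $1/2$.

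For $T\ge2$ a further effect appears. When the test decides between two candidates for one outlier, the other $T-1$ outliers serve as an imperfect reference for $\mu$. We quantify this effect by the single-letter expression
\begin{equation}\label{eq:ET}
E_T(\pi,\mu)\triangleq-\log\max_{g:\,gg^*=\mu}|p_T(g)|,\qquad
p_T(g)\triangleq(\Tr\sqrt\pi g)^2\,(\Tr g^2)^{T-1}.
\end{equation}
For $T=1$ this is Uhlmann's formula for $-\log F$. Each further outlier contributes a factor $|\Tr g^2|$, which penalizes non-normal $g$, until only $g=\sqrt\mu$ matters and the exponent becomes $2B$.

We construct one test that achieves $E_T$ for all pairs of states when $M$ grows subexponentially (Theorem~\ref{thm:ach}). We then prove that, on invertible states, no test improves on $E_T$ at one $\mu$ without losing at another, even if it knows $\pi$ (Theorem~\ref{thm:conv}). Thus the classical principle fails: for bounded $T$, no number of sources makes universality free. The regime $T\to\infty$ of \cite{GKMT} becomes necessary, and with a majority margin of two sources it is also sufficient (Corollary~\ref{cor:iff}).

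Section~\ref{sec:setup} gives the model and the basic properties of $E_T$. Section~\ref{sec:test} describes the test, and Section~\ref{sec:conv} states the converse. Section~\ref{sec:num} contains an example, and Section~\ref{sec:disc} lists what remains open. The main proofs are in the appendices.

\section{Setup}\label{sec:setup}
Let $\set H=\mathbb C^d$ with $d\ge2$ fixed. There are $M_n$ sources, of which a known number $1\le T_n<M_n/2$ are outliers. We drop the subscript when $n$ is fixed. Under hypothesis $\set S$, a size-$T$ subset of $\{1,\dots,M\}$, the joint state $\rho_{\set S}$ is the tensor product of $\mu^{\otimes n}$ for each source in $\set S$ and $\pi^{\otimes n}$ for each other source. A test specifies for each $n$ a measurement (POVM) $\{\Pi_{\set S}\}$ on $\set H^{\otimes nM}$. Its error probability and error exponent are
\begin{equation}
\epsilon_n(\pi,\mu)\triangleq\max_{\set S}\Tr\rho_{\set S}(I-\Pi_{\set S}),\qquad
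\alpha(\pi,\mu)\triangleq\varliminf_{n\to\infty}-\frac1n\log\epsilon_n(\pi,\mu).
\end{equation}
We use the limit inferior because a limit superior would reward a test that cycles through guesses of the states.

Logarithms are natural and $0^0=1$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. We write $\set G(\mu)\triangleq\{g:gg^*=\mu\}=\{\sqrt\mu U:U\text{ unitary}\}$, and $b(g)$ for the Euclidean norm of the vector of eigenvalues of $g$. By Schur's inequality, $b(g)\le\|g\|_2$, with equality only for normal $g$. Finally, $E_\infty\triangleq2B$.

\begin{lemma}\label{lem:E}
Let $T$ be finite.
\begin{enumerate}
\item[(a)] We have $e^{-E_T/2}=\max_{g\in\set G(\mu)}|\Tr\sqrt\pi g|\,b(g)^{T-1}$. If $\pi>0$, then \eqref{eq:ET} has a maximizer with nonnegative eigenvalues and $\Tr\sqrt\pi g>0$. We call such a maximizer \emph{regular}.
\item[(b)] We have $-\log F=E_1\le E_2\le\cdots$, with limit $2B$. Moreover, $E_T=2B$ if, and only if, $\pi$ and $\mu$ commute.
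\item[(c)] Let $\pi,\mu>0$, and let $\mu$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $v_i$. As $T\to\infty$, regular maximizers tend to $\sqrt\mu$, and $E_T=2B-\kappa/T+o(1/T)$, where
\begin{equation}\label{eq:kappa}
\kappa=e^{2B}\sum_{i<j}\left(\frac{\sqrt{\mu_i}-\sqrt{\mu_j}}{\sqrt{\mu_i}+\sqrt{\mu_j}}\right)^2|v_i^*\sqrt\pi v_j|^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:E}.\end{IEEEproof}

\section{Universal Test}\label{sec:test}
We need three ingredients. The first is the Schur--Weyl decomposition \cite{Harrow}
\[
\set H^{\otimes m}=\bigoplus_\lambda\set V_\lambda\otimes\mathbb C^{f_\lambda},\qquad
g^{\otimes m}=\bigoplus_\lambda q_\lambda(g)\otimes I .
\]
An operator is \emph{invariant} if it commutes with all permutations of the $m$ factors, that is, if it has the form $\bigoplus_\lambda X_\lambda\otimes I$. With $d_\lambda=\dim\set V_\lambda$, these operators form a space of dimension $\sum_\lambda d_\lambda^2\le(m+1)^{d^2}$. We set
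\[
\Omega_m\triangleq\bigoplus_\lambda f_\lambda^{-1/2}I,\qquad\Omega_0\triangleq1 .
\]
This operator commutes with all invariant operators. Up to polynomial factors, $\Omega_m^2$ is Hayashi's universal state \cite{Hayashi}.

The second is the set $\set X\triangleq\{x\ge0:\Tr x^2=1\}$ of square roots of states.

The third is an \emph{envelope} of a compact family of positive semidefinite matrices. Choose members of the family that form a basis of maximal volume for its real span, and take their sum. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. Hence the envelope dominates every member.

Put $N=nT$ and $N'=n(M-T)$. For $1\le k\le T$, $\ell\triangleq M-T-k$, and $x,x'\in\set X$, define on $\set H^{\otimes N}\otimes\set H^{\otimes N'}$
\begin{equation}\label{eq:W}
W_{k,x,x'}\triangleq\binom{M-T}{k}(\Tr xx')^{n\ell/2}\;
\operatorname{Sym}\bigl(\Omega_{n(T-k)}\otimes x'^{\otimes nk}\bigr)\otimes x^{\otimes N'},
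\end{equation}
where $\operatorname{Sym}$ averages over permutations of the first $N$ factors. Let $W$ be an envelope of this family. It is positive definite, as the choice $x=x'=I/\sqrt d$ shows. Let
\begin{equation}\label{eq:R}
R\triangleq(\Omega_N\otimes\Omega_{N'})^2\,W^{-1}>0,
\end{equation}
and let $R_{\set S}$ be $R$ with its first $N$ factors placed on the sources in $\set S$. The test is
\begin{equation}\label{eq:test}
\Pi_{\set S}\triangleq\Sigma^{-1/2}R_{\set S}\Sigma^{-1/2},\qquad\Sigma\triangleq\sum_{\set S'}R_{\set S'} .
\end{equation}
It depends only on $(d,n,M,T)$. The operator $R_{\set S}$ stands in for $\sqrt{\rho_{\set S}}$. The number $\Tr RW_{k,x,x'}$ controls its overlap with hypotheses that differ in $k$ outliers, and \eqref{eq:R} makes $R$ large while keeping all these numbers polynomially bounded.

\begin{theorem}\label{thm:ach}
Suppose that $M_n\to\infty$, $\log M_n=o(n)$, $M_n\ge2T_n+2$ for all large $n$, and $T_n\to T\in\{1,2,\dots\}\cup\{\infty\}$. Then the test \eqref{eq:test} satisfies
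\[
\alpha(\pi,\mu)\ge E_T(\pi,\mu)\qquad\text{for all states }\pi\ne\mu .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

On diagonal states, a measurement is a randomized classical test. In particular, for classical sources with $T_n=\lfloor cM_n\rfloor$, $0<c<1/2$, and $M_n\to\infty$ subexponentially, the ordinary exponent $2B$ is achievable, and not only the typical one of \cite[Th.~2]{GKMT}.

\section{Converse}\label{sec:conv}
A test tuned to one pair of states achieves $2B$ at that pair. A converse must therefore compare the exponents of one test at several pairs.

\begin{theorem}\label{thm:conv}
Let $T_n=T$ be fixed, let $M_n$ be arbitrary, and let $\pi>0$. Every test, including one designed with knowledge of $\pi$, has the following properties.
\begin{enumerate}
\item[(a)] If $\alpha(\pi,\mu)>E_T(\pi,\mu)$ for some $\mu>0$, then $\alpha(\pi,\mu')<E_T(\pi,\mu')$ for some $\mu'>0$.
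\item[(b)] If $d=2$, or $\mu$ is pure, or $T=1$, then
\[
\int\alpha(\pi,U\mu U^*)\,dU\le E_T(\pi,\mu),
\]
where $dU$ is the Haar probability measure on the unitaries that commute with $\pi$.
\item[(c)] For each nonempty open set $\set U$ of invertible states there are $c>0$ and $T_0$, depending only on $\pi$ and $\set U$, such that, if $T\ge T_0$,
\[
\inf_{\mu\in\set U}\bigl[\alpha(\pi,\mu)-E_T(\pi,\mu)\bigr]\le e^{-cT}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

By (a), Theorem~\ref{thm:ach} holds with equality for invertible states. In the cases covered by (b), $E_T$ dominates every universally achievable exponent that is invariant under a common change of basis, which is the optimality criterion of \cite{FVK}. By (c), even prior knowledge that $\mu$ lies in a small open set gives a uniform gain that is at most exponentially small in $T$. The loss $\kappa/T$ in Lemma~\ref{lem:E} is therefore unavoidable in every dimension.

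\begin{corollary}\label{cor:iff}
Let $\log M_n=o(n)$. A test with $\alpha(\pi,\mu)=2B(\pi,\mu)$ for all invertible $\pi\ne\mu$ exists if, and only if, $T_n\to\infty$ and $M_n\ge2T_n+2$ for all large $n$.
\end{corollary}
\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{thm:ach}. If $T_n\not\to\infty$, then $T_n$ is constant along a subsequence. The proof of Theorem~\ref{thm:conv} applies along it, and passing to a subsequence cannot decrease $\alpha$. Theorem~\ref{thm:conv}(a) and Lemma~\ref{lem:E}(b) then exclude such a test.

If $M_n=2T_n+1$ infinitely often, we argue as in \cite[Example~1]{LNV}. Let $\pi$ be diagonal, and obtain $\mu$ by exchanging two unequal entries. Their Chernoff information is $B$, by symmetry. For disjoint $\set S$ and $\set S'$, hypothesis $\set S$ for the pair $(\pi,\mu)$ and hypothesis $\set S'$ for the pair $(\mu,\pi)$ differ in one source only. Hence $\min\{\alpha(\pi,\mu),\alpha(\mu,\pi)\}\le B<2B$.
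\end{IEEEproof}

\section{Numerical Example}\label{sec:num}
Let $\pi>0$ and $\mu=vv^*$. Then $g=vu^*$ for a unit vector $u$, and an optimal $u$ lies on the arc between $v$ and $\sqrt\pi v/\sqrt F$. With $\cos\gamma=e^{-B}/\sqrt F$,
\[
e^{-E_T}=F\max_{0\le\varphi\le\gamma}\cos^2(\gamma-\varphi)\cos^{2(T-1)}\varphi .
\]
In particular, $e^{-E_2/2}=(\sqrt F+e^{-B})/2$. For $\pi=\operatorname{diag}(0.99,0.01)$ and $v=(1,1)/\sqrt2$ we obtain, in nats,
\[
\begin{array}{c|ccccc}
T&1&2&5&20&\infty\\\hline
E_T&0.693&0.933&1.085&1.172&1.205
\end{array}
\]
By Theorem~\ref{thm:conv}(b), these are the best basis-independent exponents. Here, finding all of five unknown outliers is exponentially more reliable than finding a single one.

\section{Discussion}\label{sec:disc}
Three questions remain open. For $d\ge3$, mixed $\mu$, and $2\le T<\infty$, we prove optimality in the senses (a) and (c) of Theorem~\ref{thm:conv}, but we do not know whether (b) holds. For bounded $M_n$, the converse applies but we have no matching test. Finally, \eqref{eq:test} is a collective measurement, and we do not know whether it has an efficient implementation.

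\appendices

\section{Proof of Lemma~\ref{lem:E}}\label{app:E}
(a) Let $\pi>0$, and let $g$ maximize $|\Tr\sqrt\pi g|\,b(g)^{T-1}$. The maximum is at least $e^{-B}>0$, so after a change of phase $a\triangleq\Tr\sqrt\pi g>0$. Suppose that $gv=\xi v$ with $\|v\|=1$. The matrix
\[
g_\theta=g\bigl(I+(e^{i\theta}-1)vv^*\bigr)\in\set G(\mu)
\]
has the eigenvalues of $g$, with one copy of $\xi$ replaced by $e^{i\theta}\xi$. Thus $b(g_\theta)=b(g)$, while $\Tr\sqrt\pi g_\theta=a-w+e^{i\theta}w$ with $w=\xi\,v^*\sqrt\pi v$. Maximality gives $|a-w|+|w|\le a$, so $w\ge0$ and $\xi\ge0$. Hence $\Tr g^2=b(g)^2$. Since $|\Tr g^2|\le b(g)^2$ for every matrix, (a) follows for $\pi>0$. The identity extends to singular $\pi$ by continuity.

(b) The value of $E_1$ follows from $\max_U|\Tr XU|=\|X\|_1$. Monotonicity follows from $b\le1$ on $\set G(\mu)$, and $g=\sqrt\mu$ gives $E_T\le2B$. If $\lim_TE_T=\infty$, then $2B=\infty$ too. Otherwise, any limit point $g$ of maximizers has $b(g)=1$ and is normal. Writing $g=\sum_i\xi_iv_iv_i^*$, we have $\sqrt\mu=\sum_i|\xi_i|v_iv_i^*$, so $|\Tr\sqrt\pi g|\le e^{-B}$. Thus $E_T\to2B$.

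If the states commute, then $E_1=2B$. Otherwise $B<\infty$, and for $g=\sqrt\mu e^K$ with $K^*=-K$ and $J=\sqrt\mu K+K\sqrt\mu$,
\begin{align}
\Re\Tr\sqrt\pi g&=e^{-B}+\tfrac12\Tr\bigl([\sqrt\pi,\sqrt\mu]K\bigr)+O(\|K\|^2),\label{eq:e1}\\
\Re\Tr g^2&=1-\tfrac12\|g-g^*\|_2^2=1-\tfrac12\|J\|_2^2+O(\|K\|^3).\label{eq:e2}
\end{align}
The linear term is positive for suitable small $K$, so $E_T<2B$.

(c) A limit point of regular maximizers is normal with nonnegative eigenvalues, so it equals $\sqrt\mu$. Regular maximizers thus have the form $\sqrt\mu e^K$ with $K\to0$, and both traces in $p_T$ are real and positive at them. As $\mu>0$, the map $K\mapsto J$ is a linear bijection of the anti-Hermitian matrices. By \eqref{eq:e1} and \eqref{eq:e2}, $2B-E_T$ is the maximum over small $J$ of
\[
e^B\Tr(DJ)-\tfrac T2(1+o(1))\|J\|_2^2,\qquad
D_{ij}=\frac{\sqrt{\mu_j}-\sqrt{\mu_i}}{\sqrt{\mu_i}+\sqrt{\mu_j}}\,v_i^*\sqrt\pi v_j .
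\]
This maximum is $e^{2B}\|D\|_2^2/(2T)+o(1/T)$, which gives \eqref{eq:kappa}.\hfill\IEEEQEDhere

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
In this appendix, $\lesssim$ denotes inequality up to a factor $(nM+1)^c$, where $c$ depends only on $d$.

For $X$ on $\set K_0\otimes\set K_1$ and $Z$ on $\set K_1$, write $X[Z]\triangleq\Tr_{\set K_1}X(I\otimes Z)$. This operator is positive semidefinite if $X$ and $Z$ are. If $\set K_2$ is a copy of $\set K_1$ and subscripts indicate where operators act, then
\begin{equation}\label{eq:swap}
\Tr\,(X_{01}\otimes Z_2)(X'_{02}\otimes Z'_1)=\Tr\bigl(X[Z']\,X'[Z]\bigr),
\end{equation}
as one checks on product operators.

We start with a pairwise bound of the kind proved in \cite{CL,LL}. The version we need has a short direct proof.

\begin{lemma}\label{lem:union}
If $0\le X\le\Sigma$, $\Sigma>0$, and $P=\Sigma^{-1/2}X\Sigma^{-1/2}$, then $\Tr X^2(I-P)\le2\Tr X(\Sigma-X)$.
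\end{lemma}
\begin{IEEEproof}
In an eigenbasis of $\Sigma$ with eigenvalues $\sigma_i$,
\[
\Tr X(\Sigma-X)=\Tr\Sigma^2(P-P^2)+\tfrac12\sum_{i,j}(\sigma_i-\sigma_j)^2|P_{ij}|^2 .
\]
Since $0\le P\le I$, the first term is at least $\|(I-P)^{1/2}P\Sigma\|_2^2$. The second is at least
\[
\tfrac12\sum_{i,j}(\sigma_i+\sigma_j)(\sqrt{\sigma_i}-\sqrt{\sigma_j})^2|P_{ij}|^2=\|X-P\Sigma\|_2^2 .
\]
The claim follows from $\|(I-P)^{1/2}X\|_2\le\|(I-P)^{1/2}P\Sigma\|_2+\|X-P\Sigma\|_2$.
\end{IEEEproof}

Part (d) of the next lemma is a square-root variant of the flexible de Finetti reductions of \cite{LW}.

\begin{lemma}\label{lem:SW}
Let $m\le nM$, and let $X$ act on $\set H^{\otimes N}\otimes\set H^{\otimes N'}$ and be invariant within each of the two groups of factors.
\begin{enumerate}
\item[(a)] $\|Y\|_2\le\Tr Y\Omega_m$ for every invariant $Y\ge0$ on $\set H^{\otimes m}$.
\item[(b)] $|\Tr\Omega_mg^{\otimes m}|\lesssim b(g)^m$ for every matrix $g$.
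\item[(c)] $\|(\Omega_N\otimes\Omega_{N'})^{-2}X\|\lesssim\max_{U,U'}|\Tr X(U^{\otimes N}\otimes U'^{\otimes N'})|$, with $U,U'$ unitary.
\item[(d)] If $X\ge0$, then $X\lesssim\int X[x^{\otimes N'}]\otimes x^{\otimes N'}d\nu(x)$ for a probability measure $\nu$ on $\set X$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $(\sum_\lambda f_\lambda\|Y_\lambda\|_2^2)^{1/2}\le\sum_\lambda\sqrt{f_\lambda}\Tr Y_\lambda$.

(b) The left side depends only on the eigenvalues of $g$, so we may take $g$ diagonal. Apply the Cauchy--Schwarz inequality and $\Tr\Omega_m^2=\sum_\lambda d_\lambda\lesssim1$.

(c) The blocks of the operator on the left are $f_\lambda f_{\lambda'}X_{\lambda\lambda'}$. By Schur orthogonality, each equals
\[
d_\lambda d_{\lambda'}\iint\Tr\bigl(X(U^{\otimes N}\otimes U'^{\otimes N'})\bigr)\,
q_\lambda(U)^*\otimes q_{\lambda'}(U')^*\,dU\,dU' .
\]

(d) Decompose only the second group, so that $X=\bigoplus_\lambda X_\lambda\otimes I$ with $X_\lambda$ on $\set H^{\otimes N}\otimes\set V_\lambda$. Let $P_U$ project onto the image under $q_\lambda(U)$ of the highest weight vector. Since $d_\lambda\int P_U\,dU=I$, Jensen's inequality gives
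\[
X_\lambda\le d_\lambda^2\int(I\otimes P_U)X_\lambda(I\otimes P_U)\,dU
=d_\lambda^2\int X_\lambda[P_U]\otimes P_U\,dU .
\]
For $x=U\operatorname{diag}(\lambda/N')^{1/2}U^*\in\set X$ we have $q_\lambda(x)\ge r_\lambda P_U$, where $r_\lambda^2=\prod_i(\lambda_i/N')^{\lambda_i}$. Hence
\[
X[x^{\otimes N'}]\otimes x^{\otimes N'}\ge f_\lambda r_\lambda^2\;X_\lambda[P_U]\otimes P_U\otimes I .
\]
The standard dimension estimate \cite[Ch.~6]{Harrow} states that $f_\lambda r_\lambda^2\gtrsim1$. Let $\nu$ be the law of $x$ for uniform $\lambda$ and Haar distributed $U$.
\end{IEEEproof}

\emph{Step 1: Overlaps.} Let $|\set S\setminus\set S'|=k$, so that $\ell=M-T-k$ sources lie in neither set. Put $Y_{x,x'}=R[x'^{\otimes nk}\otimes x^{\otimes N'}]$, an invariant positive semidefinite operator on $n(T-k)$ factors. Lemma~\ref{lem:SW}(d) and \eqref{eq:swap} yield
\[
\Tr R_{\set S}R_{\set S'}\lesssim\iint(\Tr xx')^{n\ell}\,\Tr(Y_{x,x'}Y_{x',x})\,d\nu(x)\,d\nu(x').
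\]
By Lemma~\ref{lem:SW}(a), \eqref{eq:W}, and \eqref{eq:R},
\[
\binom{M-T}{k}(\Tr xx')^{n\ell/2}\|Y_{x,x'}\|_2\le\Tr RW_{k,x,x'}\le\Tr RW\lesssim1 .
\]
The Cauchy--Schwarz inequality now gives $\Tr R_{\set S}R_{\set S'}\lesssim\binom{M-T}{k}^{-2}$. There are $\binom Tk\binom{M-T}k\le\binom{M-T}k^2$ such sets $\set S'$, and fewer than $M$ values of $k$. By Lemma~\ref{lem:union},
\begin{equation}\label{eq:step1}
\Tr R_{\set S}^2(I-\Pi_{\set S})\lesssim1 .
\end{equation}

\emph{Step 2: Domination.} Let $\rho=\mu^{\otimes N}\otimes\pi^{\otimes N'}$. Since $\rho\le\|R^{-1}\sqrt\rho\|^2R^2$, we obtain from \eqref{eq:step1} that $\epsilon_n\lesssim\|R^{-1}\sqrt\rho\|^2$. Lemma~\ref{lem:SW}(c), with $X=W\sqrt\rho$, gives
\[
\|R^{-1}\sqrt\rho\|\lesssim\max_{g\in\set G(\mu),\,h\in\set G(\pi)}|\Tr W(g^{\otimes N}\otimes h^{\otimes N'})| .
\]
The envelope $W$ is a sum of polynomially many operators \eqref{eq:W}. By Lemma~\ref{lem:SW}(b),
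\begin{equation}\label{eq:finite}
\epsilon_n\lesssim\max_{1\le k\le T}\binom{M-T}{k}^2\theta_k^{2n},\qquad
\theta_k\triangleq\max_{x,x',g,h}(\Tr xx')^{\ell/2}\,b(g)^{T-k}\,|\Tr x'g|^k\,|\Tr xh|^{k+\ell}.
\end{equation}

\emph{Step 3: Asymptotics.} We now write $T_n$ for the number of outliers and $T$ for its limit. All four bases in $\theta_k$ are at most one. Moreover, $\Tr xx'=1$ forces $x=x'$, $|\Tr x'g|=1$ forces $x'=\sqrt\mu$, and $|\Tr xh|=1$ forces $x=\sqrt\pi$. Since $\pi\ne\mu$, compactness gives $\zeta\in(0,1)$, depending only on the states, with
\begin{equation}\label{eq:zeta}
\theta_k\le\zeta^j,\qquad j\triangleq\min\{k,\ell\}.
\end{equation}
We claim that also
\begin{equation}\label{eq:claim}
\varlimsup_{n\to\infty}\max_k\theta_k\le e^{-E_T/2}.
\end{equation}
Assume that the left side is positive. Pass to a subsequence that attains it, along which the maximizers converge to some $(x,x',g,h)$ and each of $k$ and $\ell$ is constant or tends to infinity. As $k+\ell=M_n-T_n\to\infty$, we have $x=\sqrt\pi$. There are three cases.
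\begin{itemize}
\item If $\ell$ is constant, then $k\to\infty$ and $x'=\sqrt\mu$. Since $\ell\ge M_n-2T_n\ge2$, the limit is at most $\Tr\sqrt\pi\sqrt\mu=e^{-B}\le e^{-E_T/2}$.
\item If $\ell\to\infty$ and $k\ge2$, then $x'=\sqrt\pi$, and the limit is at most $|\Tr\sqrt\pi g|^2\le F\le e^{-B}$. The last step is H\"older's inequality, $\|\sqrt\pi\sqrt\mu\|_1\le\|\pi^{1/4}\mu^{1/4}\|_2$.
\item If $\ell\to\infty$ and $k=1$, then $x'=\sqrt\pi$, and the limit is at most $|\Tr\sqrt\pi g|\,b(g)^{T'-1}$ for every finite $T'\le T$. Lemma~\ref{lem:E}(a) and (b) then bound it by $e^{-E_T/2}$.
\end{itemize}
This proves \eqref{eq:claim}. Finally, $\binom{k+\ell}{k}\le M_n^j$ and $\log M_n=o(n)$. Fix $j_0$. In \eqref{eq:finite}, use \eqref{eq:claim} when $j\le j_0$ and \eqref{eq:zeta} when $j>j_0$. This gives $\alpha\ge\min\{E_T,\,j_0\log(1/\zeta)\}$, and we let $j_0\to\infty$.\hfill\IEEEQEDhere

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
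Fix $\pi>0$ with smallest eigenvalue $\pi_{\min}$. The function $E_T(\pi,\cdot)$ is continuous, and $0\le E_T\le2B\le\log(1/\pi_{\min})$.

An \emph{extremal strip through $\mu$} is a bounded continuous $d\times d$ matrix function $y_s$ on $0\le\Re s\le1$, holomorphic in the interior, such that
\begin{enumerate}
\item[(S1)] $y_{1-\bar s}=y_s^*$ and $y_{1/2}\ge0$;
\item[(S2)] $p_T(y_s)$ is a positive constant;
\item[(S3)] $y_0y_0^*=\mu$, and $|p_T(y_{it}U)|\le p_T(y_{it})$ for all real $t$ and all unitary $U$.
\end{enumerate}
Put $w_t=\Tr y_{it}y_{it}^*$ and $\mu_t=y_{it}y_{it}^*/w_t$. Since $p_T$ is homogeneous of degree $2T$,
\begin{equation}\label{eq:Emut}
E_T(\pi,\mu_t)=T\log w_t-\log p_T(y_{1/2}).
\end{equation}

Let $\beta(t)=1/\cosh(\varpi t)$, where $\varpi=3.14\ldots$ is the circle constant. This is a probability density. Hirschman's inequality \cite{Hirschman} states that a bounded continuous function $\Phi$ on the strip, holomorphic in the interior, satisfies
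\begin{equation}\label{eq:hirsch}
2\log\|\Phi(\tfrac12)\|\le\int\beta(t)\bigl(\log\|\Phi(it)\|+\log\|\Phi(1+it)\|\bigr)\,dt .
\end{equation}
The matrix case follows from the scalar one by taking matrix elements; see \cite{SBT} for its use in quantum information. The weighting of hypotheses in the next proof follows the competitive minimax idea of \cite{FM}.

\begin{lemma}\label{lem:avg}
For every test and every extremal strip,
\begin{equation}\label{eq:avg}
\int\beta(t)\bigl[\alpha(\pi,\mu_t)-E_T(\pi,\mu_t)\bigr]\,dt\le0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $a>0$, put $\tilde\epsilon(\sigma)=\max\{\epsilon_n(\pi,\sigma),e^{-na}\}$, and let $G$ be an envelope of the family $\sigma^{\otimes N}/\tilde\epsilon(\sigma)$, where $\sigma$ ranges over all states. It has at most $r=(N+1)^{d^2}$ summands, and $d^{-N}I\le G\le re^{na}I$.

Let $\set K_0$ hold sources $1,\dots,T-1$, and let $\set K_1$ and $\set K_2$ hold sources $T$ and $T+1$. Put $\Lambda=(I-\Pi_{\{1,\dots,T\}})[\pi^{\otimes n(M-T-1)}]$. The hypotheses $\{1,\dots,T\}$ and $\{1,\dots,T-1,T+1\}$, applied to each summand of $G$, give
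\begin{equation}\label{eq:two}
\Tr\Lambda(G_{01}\otimes\pi^{\otimes n}_2)\le r,\qquad
\Tr(I-\Lambda)(G_{02}\otimes\pi_1^{\otimes n})\le r .
\end{equation}
For integers $u$ and $v$, let $P_u$ be the spectral projector of $G$ on $[e^u,e^{u+1})$, and $Q_v$ that of $\pi^{\otimes n}$ on $[e^v,e^{v+1})$. Only $O(n)$ of each are nonzero. Put $V=(P_u)_{01}\otimes(Q_v)_2$ and $V'=(P_u)_{02}\otimes(Q_v)_1$. By \eqref{eq:swap}, the identity $VV'=V\Lambda V'+V(I-\Lambda)V'$, and \eqref{eq:two},
\[
\|P_u[Q_v]\|_2^2=\|VV'\|_2^2\le2\Tr\Lambda V+2\Tr(I-\Lambda)V'\le4re^{-u-v}.
\]
As $\sqrt G\,[\sqrt\pi^{\otimes n}]\le e\sum_{u,v}e^{(u+v)/2}P_u[Q_v]$, it follows that $\|\sqrt G\,[\sqrt\pi^{\otimes n}]\|_2=O(n^2\sqrt r)$.

Now set $\Phi(s)=G^{-(1-s)/2}\,y_s^{\otimes N}\,G^{-s/2}$. Then $0\le y_{1/2}^{\otimes N}\le\|\Phi(\frac12)\|\sqrt G$. Contracting with $\sqrt\pi^{\otimes n}$ and taking squared Hilbert--Schmidt norms, we get
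\[
p_T(y_{1/2})^n\le\|\Phi(\tfrac12)\|^2\,O(n^4r).
\]
By (S1) and $\mu_t^{\otimes N}\le\tilde\epsilon(\mu_t)G$,
\[
\|\Phi(1+it)\|^2=\|\Phi(it)\|^2=w_t^N\|G^{-1/2}\mu_t^{\otimes N}G^{-1/2}\|\le w_t^N\,\tilde\epsilon(\mu_t).
\]
Together with \eqref{eq:hirsch} and \eqref{eq:Emut}, the last two displays give
\[
\int\beta(t)\Bigl(-\frac1n\log\tilde\epsilon(\mu_t)\Bigr)dt\le\int\beta(t)E_T(\pi,\mu_t)\,dt+O\Bigl(\frac{\log n}n\Bigr).
\]
Fatou's lemma yields \eqref{eq:avg} with $\min\{\alpha,a\}$ in place of $\alpha$. Let $a\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{lem:strip}
Let $\pi>0$.
\begin{enumerate}
\item[(a)] If $d=2$, or $\mu$ is pure, or $T=1$, there is an extremal strip through $\mu$ with $\mu_t=U_t\mu U_t^*$ for unitaries $U_t$ that commute with $\pi$.
\item[(b)] If $\mu>0$, there is an extremal strip through $\mu$ with $\mu_t>0$ for all $t$. These strips can be chosen so that, for every neighborhood $\set U$ of $\mu$, there is $c'>0$ with $\mu_t\in\set U$ whenever $T$ is large and $|t|\le c'T$.
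\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:strip}.\end{IEEEproof}

We can now prove the three parts of the theorem.

(a) If $\sigma\le e^\eta\mu$, then $\epsilon_n(\pi,\sigma)\le e^{\eta nT}\epsilon_n(\pi,\mu)$. Hence $\alpha(\pi,\cdot)$ is lower semicontinuous at every $\mu>0$. For the strip of Lemma~\ref{lem:strip}(b), the integrand in \eqref{eq:avg} is thus positive near $t=0$. It must be negative at some other $t$, and we take $\mu'=\mu_t$.

(b) Take the strip of Lemma~\ref{lem:strip}(a). If $U$ commutes with $\pi$, then $Uy_sU^*$ is an extremal strip through $U\mu U^*$. So \eqref{eq:avg} gives $\int\beta(t)\,\alpha(\pi,UU_t\mu U_t^*U^*)\,dt\le E_T(\pi,\mu)$. Integrate over $U$, and use Tonelli's theorem and the invariance of Haar measure.

(c) Fix $\mu\in\set U$, take the strip of Lemma~\ref{lem:strip}(b), and let $\Delta$ be the infimum in the statement. The set $|t|>c'T$ has $\beta$-measure $\tau\le2e^{-c'T}$. By \eqref{eq:avg}, $(1-\tau)\Delta\le\tau\log(1/\pi_{\min})$ for large $T$. The claim follows with $c=c'/2$.\hfill\IEEEQEDhere

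\section{Proof of Lemma~\ref{lem:strip}}\label{app:strip}
\emph{Step 1: Stationarity and part (a).} Let $g$ be a regular maximizer for $\mu$. The function $\log|p_T(ge^K)|$ of anti-Hermitian $K$ is stationary at $K=0$. For $T=1$ this says that $\sqrt\pi g$ is Hermitian. For $T\ge2$, let $C$ be the positive multiple of $\sqrt\pi$ with $\Tr g^2=(T-1)\Tr Cg$. The derivative is $2\Re\Tr\bigl((g+C)gK\bigr)/\Tr Cg$, so
\begin{equation}\label{eq:stat}
H\triangleq(g+C)g\ \text{ is Hermitian},\qquad\Tr g^2=(T-1)\Tr Cg .
\end{equation}
If $d=2$ or $g$ has rank one, then $g^2-(\Tr g)g$ is a real multiple of $I$, so $((\Tr g)I+C)g$ is Hermitian. In all cases of (a), therefore, $Lg$ is Hermitian for some $L>0$ that commutes with $\pi$. Set $y_s=L^sgL^{-s}$. Then $y_{1/2}=L^{-1/2}(Lg)L^{-1/2}$ is Hermitian and similar to $g$, so it is positive semidefinite. Properties (S1)--(S3) follow, with $U_t=L^{it}$. This proves (a), and also (b) for $T=1$.

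From now on $T\ge2$ and $\mu>0$, so $g$ has positive eigenvalues.

\emph{Step 2: Stationary points are global maximizers.} Let $C$ be a positive multiple of $\sqrt\pi$, and let $g$ be any matrix with positive eigenvalues that satisfies \eqref{eq:stat}. We claim that $H>0$ and that $g$ maximizes $|p_T(gU)|$ over unitary $U$.

The Hermitian matrix $Z=(g^*)^{-1}Hg^{-1}-I$ satisfies $g^*(Z+I)=g+C$. Adding the adjoint gives $g^*Z+Zg=2C$. Thus $Z=2\int_0^\infty e^{-rg^*}Ce^{-rg}\,dr>0$, and $H>0$.

Let $g'=g+D$ be a regular maximizer on the set $\{gU\}$; it exists by Lemma~\ref{lem:E}(a) and scaling. Then $Dg^*+gD^*=-DD^*$. By concavity of the logarithm and \eqref{eq:stat},
\begin{align*}
(\Tr Cg)\log\frac{p_T(g')}{p_T(g)}&\le\Tr(g'^2-g^2)+2\Tr CD\\
&=2\Re\Tr g^*(Z+I)D+\Re\Tr D^2\\
&=-\Tr ZDD^*-\bigl(\|D\|_2^2-\Re\Tr D^2\bigr)\le0 .
\end{align*}
This proves the claim.

\emph{Step 3: An isospectral flow.} We move $g$ by refactorizing a quadratic matrix polynomial. This technique comes from integrable systems \cite{MV,DLT}.

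Let $\Gamma$ be the imaginary axis together with $\infty$. Consider matrix functions $\phi$ that are holomorphic near $\Gamma$ with $\phi(\infty)=I$. We say that $\phi$ \emph{factors} if $\phi=\phi_+\phi_-$, where $\phi_+$ and $\phi_-$ are holomorphic and invertible on the closed right and left half-plane, respectively, including $\infty$, and $\phi_\pm(\infty)=I$. We use three standard facts about this Wiener--Hopf factorization.
\begin{itemize}
\item The factors are unique, by Liouville's theorem.
\item If $\phi+\phi^*>0$ on $\Gamma$, then $\phi$ factors. This is a theorem of Gohberg and Krein \cite{GK}.
\item Factorability is an open condition in the Wiener algebra of $\Gamma$, and the factors depend holomorphically on $\phi$. This is the inverse function theorem applied to $(\phi_+,\phi_-)\mapsto\phi_+\phi_-$.
\end{itemize}
With $H$ and $C$ from \eqref{eq:stat}, define
\[
A(z)\triangleq\frac{H-zC-z^2I}{1-z^2}.
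\]
Since $H>0$, we have $A+A^*>0$ on $\Gamma$, so the principal powers $A^s$ are defined for all complex $s$. If $A^s=\phi_+\phi_-$, put
\[
A_s\triangleq\phi_+^{-1}A\phi_+=\phi_-A\phi_-^{-1}.
\]
The two expressions agree because $A$ commutes with $A^s$. They show that $(1-z^2)A_s(z)$ is entire and equals $-z^2I-zC+O(1)$ at infinity. Hence $A_s$ has the same form as $A$, with $H$ replaced by $H_s=\phi_+(0)^{-1}H\phi_+(0)$, and $\det A_s=\det A$.

We need two identities. First, $(A_s)^r=\phi_+^{-1}A^{s+r}\phi_-^{-1}$. So $(A_s)^r$ factors if, and only if, $A^{s+r}$ does, and then
\begin{equation}\label{eq:group}
(A_s)_r=A_{s+r}.
\end{equation}
Second, let $\phi^\dagger(z)=\phi(\bar z)^*$. Since $A^\dagger=A$, we have the factorization $A^{-\bar s}=(\phi_+^\dagger)^{-1}(\phi_-^\dagger)^{-1}$, and so
\begin{equation}\label{eq:refl}
A_{-\bar s}=A_s^\dagger .
\end{equation}

Let $\set O$ be the compact set of Hermitian matrices with the spectrum of $H$. There is $t_0>0$ such that, for every initial matrix in $\set O$ and $|t|\le t_0$, the function $A^{it}$ is close to $I$ and therefore factors. By \eqref{eq:refl}, $H_{it}\in\set O$. Iterating with \eqref{eq:group}, $A^{it}$ factors and $H_{it}\in\set O$ for all real $t$.

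If a matrix $X$ has positive definite Hermitian part, then so does $X^r$ for $r\in[-1,1]$. Indeed, inversion preserves this property, and for $0<r<1$ the power $X^r$ is a positive multiple of $\int_0^\infty u^{r-1}(I+uX^{-1})^{-1}du$. Hence $(A_{it})^r$ factors for these $r$. We conclude that $A^s$ factors whenever $|\Re s|\le1$.

\emph{Step 4: The strip.} Let $0\le\Re s\le1$. Since $A^{1-s}$ factors, so does $A_{-s}$ itself, say as $\psi_+\psi_-$. The identity $\psi_+=A_{-s}\psi_-^{-1}$ extends $\psi_+$ to the sphere, with at most a simple pole at $-1$. Likewise, $\psi_-$ has at most a simple pole at $1$. Comparing coefficients, with $y_s\triangleq\psi_-(0)$,
\begin{equation}\label{eq:fac}
A_{-s}(z)=\frac{zI+y_s+C}{1+z}\cdot\frac{y_s-zI}{1-z},\qquad H_{-s}=(y_s+C)y_s .
\end{equation}
The function $y_s$ is holomorphic. It is bounded, because $y_{r+it}$ is a continuous function of $(H_{-it},r)\in\set O\times[0,1]$.

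By \eqref{eq:fac}, the polynomial $\det(H-zC-z^2I)$ has $d$ zeros in each open half-plane, and those on the right are the eigenvalues of $y_s$. We also have $H-zC-z^2I=(zI+g+C)(g-zI)$, and $g$ has positive eigenvalues. This must therefore be the factorization \eqref{eq:fac} for $s=0$. Thus $y_0=g$, and every $y_s$ has the eigenvalues of $g$. Consequently $\Tr y_s^2$ and $\Tr Cy_s=\Tr H-\Tr y_s^2$ are constant, which proves (S2).

By \eqref{eq:group}, $A_{1-s}=\psi_+^{-1}A_{-s}\psi_+=\psi_-\psi_+$. By \eqref{eq:refl}, $A_{-(1-\bar s)}=\psi_+^\dagger\psi_-^\dagger$, and uniqueness gives $y_{1-\bar s}=y_s^*$. In particular, $y_{1/2}$ is Hermitian with positive eigenvalues. This proves (S1).

Finally, $H_{-it}$ is Hermitian, so $y_{it}$ satisfies \eqref{eq:stat} and has positive eigenvalues. Step~2 gives (S3), and $\mu_t>0$ because $y_{it}$ is invertible.

\emph{Step 5: Speed of the flow.} As $T\to\infty$, Lemma~\ref{lem:E}(c) gives $g\to\sqrt\mu$, so $\|C\|=O(1/T)$ and $H\to\mu$. Consider the compact convex set of Hermitian pairs $(H',C')$ with $\frac12\lambda_{\min}(\mu)I\le H'\le2I$ and $\|C'\|\le1$. On this set $t_0$ can be chosen uniformly, and $H'_{it}$ is a smooth function of $(H',C',t)$ for $|t|\le t_0$. If $C'=0$, everything is diagonal in an eigenbasis of $H'$, so $H'_{it}=H'$. Hence $\|H'_{it}-H'\|=O(\|C'\|)$ uniformly. Iterating with \eqref{eq:group},
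\[
\|H_{it}-H\|=O\bigl((1+|t|)/T\bigr)\qquad\text{for all real }t .
\]
The matrix $y_{it}$ is a continuous function of $(H_{-it},C)$, and this function takes the value $\sqrt\mu$ at $(\mu,0)$. So $\mu_t\in\set U$ for $|t|\le c'T$, provided that $c'$ is small and $T$ is large.\hfill\IEEEQEDhere

\end{document}
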